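\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\m}{\mathfrak m}
\newcommand{\CM}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Law}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\title[Diffusion models for singular random fields]{A Feldman--H\'ajek approach to diffusion generative models for singular random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study what Gaussian noising does to a random field whose law is singular with respect to the noise. For arbitrary data we prove that absolute continuity improves itself: if it holds at noise variance $v$ then, after discarding an arbitrarily small fraction of the data, the density at variance $pv$ lies in $L^p$ for every $p>1$. The exponent is optimal. This identifies the noise levels that Euler samplers with Cameron--Martin valued denoisers can reach in total variation. It also shows that the overlap of two independent samples must have a local exponential moment, with a sharp constant.

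We then consider smooth pointwise transforms $F(G)$ of a Whittle--Mat\'ern field on the sphere, where $F$ and its derivatives grow at most exponentially, under Whittle--Mat\'ern noise. If the noise is rougher than $G$ by more than half a derivative, the noised field has finite entropy at every positive noise level. Otherwise it determines $F'(G)^2$ exactly, so that a lognormal field is never forgotten. Strictly below this threshold we find the high resolution limit of the denoising error: it is that of observing $F'(G)^2$ in white noise.
\end{abstract}

\maketitle

\section{Introduction}

A diffusion generative model produces data by undoing a process that destroys them. For a random field $X$ with law $\mu$ on a Hilbert space $H$, this process is usually the Ornstein--Uhlenbeck dynamics of a centred Gaussian measure $\m$ with trace class covariance $C$. At time $t$ it has the form
\begin{equation}\label{eq:OU}
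X_t=e^{-t/2}\bigl(X+\sqrt v\,W\bigr),\qquad v=e^t-1,
\end{equation}
with $W\sim\m$ independent of $X$. Up to a dilation, noising replaces $\mu$ with $\mu*\m_v$, where $\m_v=\cN(0,vC)$.

In finite dimension $\mu*\m_v$ has a density as soon as $v>0$. In infinite dimension it may stay singular with respect to the noise forever. Greco \cite{Gre25} obtains convergence bounds in relative entropy, uniform over finite-dimensional marginals, by assuming that $\mu$ has finite entropy and Fisher information with respect to $\m$. This excludes the simplest non-Gaussian models of cosmology, such as the lognormal field $e^G$ \cite{CJ91} and the quadratic field $G+fG^2$ built on a Whittle--Mat\'ern field $G$ (Remark~\ref{rem:outside}). The aim of this article is to find out what noising does to singular data, and which of them can still be generated.

\subsection{The point of view of the Feldman--H\'ajek theorem}
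Let $\CM$ be the Cameron--Martin space of $\m$. Suppose that $X$ is a centred Gaussian field whose coordinates in an orthonormal basis of $\CM$ are independent, with variances $s_i$. Then $X\in\CM$ if and only if $\sum s_i<\infty$. By the Feldman--H\'ajek theorem \cite{Bog98}, $\mu*\m_v\ll\m_v$ holds exactly under the weaker condition $\sum s_i^2<\infty$. This says that the \emph{overlap} $K=\langle X,X'\rangle_\CM$ of two independent samples makes sense, although each sample may have infinite norm. We use this as a guideline for non-Gaussian data.

\subsection{Main contributions}
In Section~\ref{sec:noising} the data are arbitrary. Theorem~\ref{thm:Lp} shows that if $\mu*\m_v\ll\m_v$, then there are sets $S$, with $\mu(S)$ arbitrarily close to one, such that
\[
\frac{d\,(1_S\mu)*\m_{pv}}{d\m_{pv}}\in L^p(\m_{pv})\qquad\text{for every }p>1 .
\]
The exponent cannot be improved. The theorem allows any reference measure, in particular the stationary one used in \cite{Gre25}. The case $p=2$ gives a non-Gaussian Feldman--H\'ajek criterion: the overlap exists, and
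\begin{equation}\label{eq:kahane}
\iint_{S\times S}e^{K/(2v)}\,d\mu\,d\mu<\infty .
\end{equation}
The constant $1/2$ is sharp. As a result, two independent samples determine the threshold
\[
v_*=\inf\{v>0:\mu*\m_v\ll\m_v\}
\]
up to a factor $2$.

Section~\ref{sec:mart} gives a sufficient condition in terms of a martingale representation of $X$. In Section~\ref{sec:sampling} we deduce that $v_*$ is exactly the noise level down to which the whole field can be generated, in total variation, by Euler schemes with $\CM$-valued denoisers.

In Section~\ref{sec:sphere} we compute $v_*$ for $X=F(G)$, where $G$ and the noise are Whittle--Mat\'ern fields on the sphere. Here $F$ is smooth, is not constant on any interval, and has derivatives of at most exponential growth. Let $\alpha$ be the number of derivatives by which $G$ is smoother than the noise. Theorem~\ref{thm:sphere} establishes a dichotomy.
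\begin{itemize}
\item If $\alpha>1/2$, then $\KL(\mu*\m_v|\m_v)<\infty$ for all $v>0$. With the exact denoiser, $M$ steps generate $\mu*\m_v$ with entropic error $O(1/M)$.
\item If $\alpha\le1/2$, then $v_*=\infty$, and $X_t$ determines $F'(G)^2$ at every time. For lognormal and quadratic fields it determines $X$ itself.
\end{itemize}
The second case includes the natural choice of a noise with the same smoothness as the data.

Lastly, Section~\ref{sec:limit} describes the case $\alpha<1/2$ at finite resolution. If only the multipoles up to $L$ are kept, the relevant times are $t=(1-2\alpha)\log L+\tau$. There the optimal denoising error converges to that of the observation
\[
F'(G)^2+\sqrt{2(1-2\alpha)}\,e^{\tau}\,\mathcal W,
\]
where $\mathcal W$ is white noise. Thus the first information about the field is carried by the local variance of the highest frequencies.

Our sampling statements concern the noised law at a level $v>0$, which is within Wasserstein distance $\sqrt{v\tr C}$ of $\mu$. As in \cite{Gre25}, the error of the learned denoiser is an input, and we do not study training.

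\subsection{Comparison with existing literature}
Function space diffusion models are usually constructed for data that lie in the Cameron--Martin space or have a density with respect to a Gaussian measure \cite{Lim23,PMRW24,Gre25}; see the survey \cite{MM26}. In finite dimension the number of score evaluations is now known up to logarithms \cite{CCC26,WZ26}, in terms of an ambient or intrinsic dimension. Our questions concern fields with infinitely many relevant modes. The discretization estimate we use is the argument of \cite{BDDD24,CDG25}, and we claim no novelty for it.

Laws with $\mu*\m\ll\m$ are the \emph{randomized shifts} of Shamov \cite{Sha16}, who identified them with subcritical Gaussian multiplicative chaoses. For Kahane's logarithmic kernels \cite{Kah85}, condition \eqref{eq:kahane} with $v=1$ marks the threshold of non-degeneracy. It is not sufficient in general \cite{ST94}. As for necessity, Shamov proved that the overlap exists and has all polynomial moments after an equivalent change of measure. To our knowledge, the necessity of an exponential moment was open. The proof of Theorem~\ref{thm:Lp} bounds a smoothed indicator from below, an idea we take from converse theorems in information theory \cite{LvHV}.

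Completing a martingale to an exact Gaussian, as in Section~\ref{sec:mart}, is a known device \cite{EL14}; see \cite{EMZ20} for entropy bounds by martingale embedding. For linear $F$, the threshold of Section~\ref{sec:sphere} is the Feldman--H\'ajek theorem. It is the spherical analogue of the exponent $3/4$ for mixed fractional Brownian motion \cite{Che01}. Recovering a volatility under rough noise from quadratic variations is familiar in one dimension \cite{CDL21}, and Lemma~\ref{lem:lin} is a probabilistic form of Bony's paralinearization \cite{Bon81}.

\section{Noising singular data in Hilbertian setting}\label{sec:noising}

Let $(H,\|\cdot\|)$ be an infinite-dimensional separable Hilbert space, and let $C$ be injective and of trace class. We write $|\cdot|$ for the norm of $\CM=C^{1/2}H$. We fix an orthonormal basis $(e_i)$ of $\CM$ made of eigenvectors of $C$. The coordinates $x_i=\langle x,e_i\rangle_\CM$ extend continuously to $H$, and under $\m$ they are independent standard Gaussians.

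Let $\Phi$ be the standard normal distribution function and $\mathbb B$ the closed unit ball of $\CM$. If $\m(E)\ge\Phi(a)$, then
\begin{equation}\label{eq:iso}
\m(E+h)\ge\Phi(a-|h|),\qquad \m(E+r\mathbb B)\ge\Phi(a+r)
\end{equation}
for $h\in\CM$ and $r\ge0$. The first inequality follows from the Cameron--Martin formula and the Neyman--Pearson lemma. The second is the Gaussian isoperimetric inequality \cite{Bor75}.

\begin{theorem}[Absolute continuity improves itself]\label{thm:Lp}
Let $\mu,\pi$ be probability measures on $H$ and let $v>0$ be such that $\mu*\m_v\ll\pi$. There are increasing Borel sets $(S_b)_{b\ge1}$, with $\mu(S_b)\to1$, for which the following holds. For every $p>1$, the density $f$ of $(1_{S_b}\mu)*\m_{pv}$ with respect to $\pi_p=\pi*\m_{(p-1)v}$ satisfies
\[
\int f^p\,d\pi_p\le c_p\,b^{p-1},
\]
where $c_p<\infty$ depends only on $p$.
\end{theorem}

\begin{proof}
Define
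\[
A_b=\Bigl\{\frac{d(\mu*\m_v)}{d\pi}\le b\Bigr\},\qquad S_b=\Bigl\{x:\m_v(A_b-x)\ge\frac78\Bigr\}.
\]
Since $\int\m_v(A_b-x)\,\mu(dx)=\mu*\m_v(A_b)\uparrow1$, we have $\mu(S_b)\uparrow1$. Fix $b$ and $p$ and drop the index $b$. We may assume $\mu(S)>0$.

Take independent $X\sim\mu$ and $W,W'\sim\m$, and set
\[
Z=X+\sqrt v\,W,\qquad Z'=Z+\sqrt{(p-1)v}\,W'.
\]
The rotated variables $\xi=(W+\sqrt{p-1}\,W')/\sqrt p$ and $\xi'=(\sqrt{p-1}\,W-W')/\sqrt p$ are again independent with law $\m$. They satisfy $Z'=X+\sqrt{pv}\,\xi$ and $W=(\xi+\sqrt{p-1}\,\xi')/\sqrt p$. Hence $\PP(Z\in A\mid X,Z')=q(X,\xi)$, where
\[
q(x,y)=\PP\Bigl(x+\sqrt{v/p}\,\bigl(y+\sqrt{p-1}\,\xi'\bigr)\in A\Bigr).
\]

\medskip\noindent\textbf{Claim: $\E\,q(x,\xi)^{1-p}\le c_p$ for every $x\in S$.}
We have $\E\,q(x,\xi)=\m_v(A-x)\ge7/8$. By Markov's inequality, the set $E=\{y:q(x,y)\ge1/2\}$ has $\m(E)\ge3/4=\Phi(a)$, with $a>0$.

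Replacing $y$ with $y+h$ translates the event for $\xi'$ by $-h/\sqrt{p-1}$. So the first inequality in \eqref{eq:iso} gives $q(x,\cdot)\ge\Phi(-r/\sqrt{p-1})$ on $E+r\mathbb B$. The second one then yields
\[
\PP\Bigl(q(x,\xi)<\Phi\bigl(-r/\sqrt{p-1}\bigr)\Bigr)\le1-\Phi(a+r),\qquad r\ge0 .
\]
By stochastic domination,
\[
\E\,q(x,\xi)^{1-p}\le c_p:=\int_{\mathbb R}\Phi\Bigl(-\frac{(z-a)_+}{\sqrt{p-1}}\Bigr)^{1-p}\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz .
\]
Since $1/\Phi(-y)=O((1+y)e^{y^2/2})$ for $y\ge0$, the integrand is $O(z^{p-1}e^{-az})$ as $z\to+\infty$. Thus $c_p<\infty$.

\medskip\noindent\textbf{Conclusion.}
Let $\bar q(z)=\E[q(X,\xi)\mid Z'=z,\ X\in S]$. The law of $Z$ restricted to $A$ is at most $b\pi$, and $Z'-Z$ is independent of $Z$. Hence, for every Borel set $D$,
\[
\int_D f\bar q\,d\pi_p=\PP(X\in S,\,Z\in A,\,Z'\in D)\le\PP(Z\in A,\,Z'\in D)\le b\,\pi_p(D).
\]
Therefore $f\bar q\le b$ almost everywhere. Jensen's inequality and the claim give
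\[
\int f^p\,d\pi_p=\E\bigl[1_S(X)f(Z')^{p-1}\bigr]\le b^{p-1}\,\E\bigl[1_S(X)\,q(X,\xi)^{1-p}\bigr]\le c_p\,b^{p-1}.\qedhere
\]
\end{proof}

Set $K_n(x,x')=\sum_{i\le n}x_ix_i'$. Let $\lambda_*$ be the supremum of those $\lambda\ge0$ for which
\[
\sup_n\iint_{S\times S}e^{\lambda K_n}\,d\mu\,d\mu<\infty
\]
holds on sets $S$ of measure arbitrarily close to one.

\begin{corollary}[Overlap criterion]\label{cor:overlap}
For every $\mu$ we have $1/(2\lambda_*)\le v_*\le1/\lambda_*$. Moreover, if $\mu*\m_v\ll\m_v$, then $K_n$ converges in $\mu\otimes\mu$-probability to a limit $K$, and
\[
\iint_{S_b\times S_b}e^{K/(2v)}\,d\mu\,d\mu\le c_2\,b .
\]
\end{corollary}

\begin{proof}
For $w>0$, the density of the first $n$ coordinates of $(1_S\mu)*\m_w$ with respect to those of $\m_w$ is
\[
f_n(z)=\int_S\exp\Bigl(\frac1w\sum_{i\le n}\bigl(x_iz_i-\tfrac12x_i^2\bigr)\Bigr)\mu(dx).
\]
This is a martingale in $n$, and $\int f_n^2\,d\m_w=\iint_{S\times S}e^{K_n/w}\,d\mu\,d\mu$. If these integrals are bounded, then $(1_S\mu)*\m_w\ll\m_w$. This gives the classical bound $v_*\le1/\lambda_*$.

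Conversely, let $\mu*\m_v\ll\m_v$. Apply Theorem~\ref{thm:Lp} with $\pi=\m_v$ and $p=2$. For $S=S_b$ and $w=2v$, the integrals above are at most $c_2b$, so $\lambda_*\ge1/(2v)$. Furthermore,
\[
\int_Sx_ix_j\,d\mu=\int(z_iz_j-2v\delta_{ij})\,f\,d\m_{2v},
\]
and these numbers are square summable by Bessel's inequality. Since
\[
\iint_{S\times S}(K_n-K_{n'})^2\,d\mu\,d\mu=\sum_{n'<i,j\le n}\Bigl(\int_Sx_ix_j\,d\mu\Bigr)^2,
\]
the sequence $K_n$ converges in $L^2(S\times S)$. Fatou's lemma concludes the proof.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
There is a law with $\mu*\m\ll\m$ such that the following holds for every $S$ with $\mu(S)>0$. For all $q>p>1$, the density of $(1_S\mu)*\m_p$ with respect to $\m_p$ is not in $L^q$. For all $\lambda>1/2$, we have $\iint_{S\times S}e^{\lambda K}d\mu\,d\mu=\infty$.
\end{proposition}

\begin{proof}
For $n\ge2$ let $d_n=2^{n^4}$ and $r_n^2=2(1-1/n)\log d_n$. Choose disjoint index sets $I_n$ of size $d_n$, so far out that $\sum_nr_n^2\max_{i\in I_n}\|e_i\|^2<\infty$. Let $X=\sum_nr_ne_{U_n}$, with independent $U_n$ uniform in $I_n$.

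At variance one, the $n$-th block has density $g_n=d_n^{-1}\sum_{i\in I_n}e^{r_nz_i-r_n^2/2}$. The von Bahr--Esseen inequality \cite{vBE65} states that $\E|\sum\zeta_i|^s\le2\sum\E|\zeta_i|^s$ for independent centred $\zeta_i$ and $1\le s\le2$. With $s=1+1/n$ it gives
\[
\int|g_n-1|^{s}\,d\m\le8\,d_n^{1-s}e^{s(s-1)r_n^2/2}=8\cdot2^{-n}.
\]
Hence $\sum_n\|g_n-1\|_{L^1(\m)}<\infty$, and $\mu*\m\ll\m$ by Kakutani's theorem.

Now let $w_i=\PP(X\in S,\,U_n=i)$. Projecting on the $n$-th block and using $(\sum y_i)^q\ge\sum y_i^q$ for $y_i\ge0$, we bound the $q$-th moment of the density from below by
\[
\sum_{i\in I_n}w_i^q\,e^{q(q-1)r_n^2/(2p)}\ge\mu(S)^q\,d_n^{(q-1)\left((1-1/n)q/p-1\right)}\longrightarrow\infty .
\]
For the last statement take $q=2$ and $p\in(1,2)$ with $1/p\le\lambda$, and note that here $0\le K_n\le K$.
\end{proof}

\begin{remark}
In the notation \eqref{eq:OU}, the condition $\Law(X_s)\ll\m$ reads $\mu*\m_v\ll\m_{1+v}$ with $v=e^s-1$. Apply Theorem~\ref{thm:Lp} with $\pi=\m_{1+v}$. Conditionally on $X\in S_b$, the law of $X_t$ has a density in $L^p(\m)$ with
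\[
p=\frac{e^t-1}{e^s-1},\qquad t>s>0 .
\]
Its entropy is therefore finite for all $t>s$. So is its Fisher information, which is non-increasing in time and equals the entropy dissipation up to a constant. The hypotheses of \cite{Gre25} thus hold for the trimmed data at any time after absolute continuity sets in.

In the language of \cite{Kah85,Sha16}, the density with respect to $\m_{pv}$ is the total mass of a multiplicative chaos whose field has been multiplied by $\theta=p^{-1/2}$. The theorem says that damping any subcritical chaos by $\theta<1$ gives it, locally, a finite moment of order $\theta^{-2}$.
\end{remark}

\section{Entropy bounds via martingale representations}\label{sec:mart}

Exponential moments of the overlap may be hard to compute. The next criterion replaces the covariance in the Feldman--H\'ajek theorem with a random quadratic variation, such as the one given by the Clark--Ocone formula.

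\begin{theorem}\label{thm:mart}
Let $X=R+N_\infty$. Here $(N_r)_{r\ge0}$ is a continuous $H$-valued martingale, bounded in $L^2$, with $N_0=0$, and $R$ is any $\CM$-valued random variable on the same probability space. Let $Q=(\langle N^i,N^j\rangle_\infty)_{i,j}$ be the matrix of quadratic covariations of the coordinates of $N$. Then, for all $v>0$,
\[
\KL(\mu*\m_v|\m_v)\le\frac2v\,\E|R|^2+\frac{3}{4v^2}\,\E\|Q\|_\HS^2 .
\]
\end{theorem}

\begin{proof}
By scaling we take $v=1$. The entropy is the supremum of the entropies of the first $n$ coordinates, and projecting decreases the right-hand side. We may therefore work in $\mathbb R^n$.

Let $Q_r$ be the covariation matrix at time $r$, and set
\[
\tilde N=\int_0^\infty(I+2Q_r)^{-1}\,dN_r .
\]
Since $d(I+2Q_r)^{-1}=-2(I+2Q_r)^{-1}dQ_r(I+2Q_r)^{-1}$, this integral has total covariation $\tilde Q=Q(I+2Q)^{-1}\preceq I/2$. Its exponential martingales are bounded, so
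\begin{equation}\label{eq:complete}
\E\exp\Bigl(\mathrm i\langle\lambda,\tilde N\rangle+\tfrac12\langle\lambda,\tilde Q\lambda\rangle\Bigr)=1,\qquad\lambda\in\mathbb R^n.
\end{equation}
This means that the average of the random measures $\cN(\tilde N,I-\tilde Q)$ is exactly $\cN(0,I)$. The average of $\cN(X,I)$ is $\mu*\m$. By joint convexity of the entropy,
\[
\KL(\mu*\m|\m)\le\E\,\KL\bigl(\cN(X,I)\,\big|\,\cN(\tilde N,I-\tilde Q)\bigr).
\]
Write $(I-\tilde Q)^{-1}=I+\Lambda$, where $\Lambda=Q(I+Q)^{-1}\preceq I$. The Gaussian entropy above equals
\[
\tfrac12\tr\bigl(\Lambda-\log(I+\Lambda)\bigr)+\tfrac12\bigl\langle X-\tilde N,(I+\Lambda)(X-\tilde N)\bigr\rangle\le\tfrac14\|Q\|_\HS^2+|X-\tilde N|^2 .
\]
Finally, $(2q/(1+2q))^2\le q/2$ for $q\ge0$, and $dQ_r\succeq0$. It\^o's isometry gives
\[
\E|N_\infty-\tilde N|^2\le\tfrac12\,\E\int_0^\infty\tr(Q_r\,dQ_r)=\tfrac14\,\E\|Q\|_\HS^2 .
\]
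We conclude with $|X-\tilde N|^2\le2|R|^2+2|N_\infty-\tilde N|^2$.
\end{proof}

\section{Sampling scheme and convergence for the whole field}\label{sec:sampling}

We parametrize the backward dynamics by the signal-to-noise ratio $u=1/v$. Let $Y_u=uX+W_u$, where $(W_u)$ is an independent Brownian motion with covariance $C$. Then $Y_u/u\sim\mu*\m_{1/u}$. When $\E\|X\|^2<\infty$, the object learned during training is the denoiser $m_u(y)=\E[X\mid Y_u=y]$.

Fix a target level $v>0$ and a number of steps $M$, and set $h=1/(vM)$. Given Borel maps $\hat m_0,\dots,\hat m_{M-1}\colon H\to H$, the Euler scheme is
\begin{equation}\label{eq:scheme}
\hat Y_0=0,\qquad\hat Y_{k+1}=\hat Y_k+h\,\hat m_k(\hat Y_k)+\sqrt h\,\xi_k,\qquad\hat X=v\,\hat Y_M,
\end{equation}
with independent $\xi_k\sim\m$. Its training error is
\[
\varepsilon^2=h\sum_{k<M}\E\bigl|\hat m_k(Y_{kh})-m_{kh}(Y_{kh})\bigr|^2 .
\]

\begin{proposition}\label{prop:euler}
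Assume that $\E\|X\|^2$ and $\KL(\mu*\m_{v/2}|\m_{v/2})$ are finite. Then $m_u(Y_u)\in\CM$ almost surely for each $u\le1/v$, and
\[
\KL\bigl(\mu*\m_v\,\big|\,\Law(\hat X)\bigr)\le\frac1M\,\KL(\mu*\m_{v/2}|\m_{v/2})+\frac{\varepsilon^2}2 .
\]
\end{proposition}

\begin{proof}
Write $U=1/v$ and $m_u=m_u(Y_u)$. The bridge $(Y_s-sY_u/u)_{s\le u}$ is independent of $(X,Y_u)$. Hence $m_u$ is a martingale in the filtration of $Y$, and $Y_u-\int_0^um_s\,ds$ is a Brownian motion in that filtration.

Let $m^n_u$ be the denoiser of the model reduced to its first $n$ coordinates. By F\"ollmer's formula \cite{Leh13}, the entropy of that model at $u=2U$ is $\frac12\int_0^{2U}\E|m_u^n|^2du$. The integrand is non-decreasing, and each coordinate of $m_U^n$ converges almost surely to that of $m_U$. Fatou's lemma gives
\[
\E|m_U|^2\le2v\,\KL(\mu*\m_{v/2}|\m_{v/2}).
\]
So $(m_u)_{u\le U}$ is a square integrable $\CM$-valued martingale.

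A Brownian motion with an adapted drift has entropy at most half the expected energy of the drift \cite{Leh13}. We apply this on each step, conditionally on the past, to the drift $m_u-\hat m_k(Y_{kh})$. The chain rule and the orthogonality of martingale increments yield
\begin{align*}
\KL\bigl(\Law(Y_U)|\Law(\hat Y_M)\bigr)&\le\frac12\sum_{k<M}\int_{kh}^{(k+1)h}\E|m_u-\hat m_k(Y_{kh})|^2du\\
&=\frac12\sum_{k<M}\int_{kh}^{(k+1)h}\bigl(\E|m_u|^2-\E|m_{kh}|^2\bigr)du+\frac{\varepsilon^2}2 .
\end{align*}
The last sum is at most $h\,\E|m_U|^2$, which proves the bound.
\end{proof}

\begin{theorem}[Which noise levels can be reached]\label{thm:char}
Let $\mu$ be any probability measure on $H$ and let $v_0\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mu*\m_v\ll\m_v$ for all $v>v_0$, that is, $v_*\le v_0$.
\item[(ii)] For every $\delta\in(0,1)$ there is a bounded set $S$ with $\mu(S)\ge1-\delta$ such that $\mu_S=\mu(\cdot\mid S)$ satisfies $\KL(\mu_S*\m_v|\m_v)<\infty$ for all $v>v_0$.
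\item[(iii)] For every $v>v_0$, the law $\mu*\m_v$ is a total variation limit of outputs of \eqref{eq:scheme} with $\CM$-valued maps $\hat m_k$.
\end{enumerate}
In this case the scheme with the exact denoiser of $\mu_S$ approximates $\mu_S*\m_v$ with entropic error $O(1/M)$, for each $v>v_0$.
\end{theorem}

\begin{proof}
Assume (i) and take $v_n\downarrow v_0$ with $v_n>v_0$. For each $n\ge1$, Theorem~\ref{thm:Lp} with $v=v_n$ and $\pi=\m_{v_n}$ provides a set of measure at least $1-2^{-n-1}\delta$. Let $S$ be the intersection of these sets with a large ball. For $v>v_n$, the density of $\mu_S*\m_v$ lies in $L^{v/v_n}(\m_v)$. This proves (ii).

Assume (ii). Proposition~\ref{prop:euler} gives the last statement of the theorem, with denoisers that can be taken $\CM$-valued everywhere. Pinsker's inequality and $\|\mu-\mu_S\|_{\mathrm{TV}}\le\delta$ give (iii).

Finally, if the maps $\hat m_k$ are $\CM$-valued, each increment of \eqref{eq:scheme} has a conditional law that is absolutely continuous with respect to $\m_h$. Hence $\Law(\hat X)\ll\m_v$. This property passes to total variation limits, so (iii) implies (i).
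\end{proof}

\section{Transformed Whittle--Mat\'ern fields on the sphere}\label{sec:sphere}

Let $H=L^2(\mathbb S^2)$, with the volume normalized to one and real spherical harmonics $Y_{\ell,m}$; see \cite{MP11} for background. The noise and the centred Gaussian field $G$ have covariances
\[
C=(\kappa^2-\Delta)^{-2\beta},\qquad C'=(\kappa'^2-\Delta)^{-2\beta'},\qquad\kappa,\kappa'>0,\quad\beta,\beta'>\tfrac12,
\]
with angular power spectra $C_\ell$ and $C'_\ell$. The regularity of $G$ is $\nu=2\beta'-1>0$. It exceeds that of the noise by
\[
\alpha=2(\beta'-\beta).
\]

\begin{assumption}\label{ass}
$X=F(G)$, where $F\in C^\infty(\mathbb R)$ is not constant on any interval, and $F$ and each of its derivatives grow at most exponentially.
\end{assumption}

The constants in $\lesssim$ and $\asymp$ may depend on $F,\kappa,\kappa',\beta,\beta'$. Let $P_0$ be the projection on the degrees $\ell\le1$ and, for $j\ge1$, let $P_j$ be the projection on $2^{j-1}<\ell\le2^j$. Then
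\[
\operatorname{rank}P_j\asymp4^j,\qquad s_j^2:=\tr(C'P_j)\asymp2^{-2j\nu}.
\]
By isotropy, $s_j^2$ is also the variance of $P_jG$ at each point.

We reveal $G$ one frequency band at a time. Let $B$ be a Brownian motion with covariance $C'$ and $B_1=G$, and set
\[
G_r=\sum_{i<j}P_iB_1+P_jB_{r-j},\qquad r\in[j,j+1].
\]
This process has independent increments. We call its filtration $(\cF_r)$. The variance of $G-G_r$ is the same at all points. Let $F_r$ be the convolution of $F$ with the centred Gaussian of that variance, so that $\E[X\mid\cF_r]=F_r(G_r)$. It\^o's formula gives the Clark--Ocone representation
\begin{equation}\label{eq:CO}
X=\E X+\int_0^\infty a_r\,dG_r,\qquad a_r=F_r'(G_r),
\end{equation}
where $a_r$ acts by multiplication and $\E X$ is a constant function.

We need two estimates on these multipliers. Let $D^l$ denote any product of $l$ of the three generators of rotations, whose squares sum to $\Delta$. On spherical polynomials of degree at most $n$, each generator preserves the degree and has norm at most $n$, both in $L^2$ and in $L^\infty$ (Bernstein's inequality). Fix an even integer $k>\max\{2\beta,\nu\}$ and put
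\[
[a]_j=\max_{0\le l\le k}\ \max_{D^l}\ 2^{-jl}\|D^la\|_\infty .
\]
For $f$ in the range of $P_j$ we have
\begin{equation}\label{eq:mult}
\bigl\|(\kappa^2-\Delta)^{\theta/2}(af)\bigr\|\lesssim2^{j\theta}[a]_j\|f\|,\qquad0\le\theta\le k .
\end{equation}
This is clear for $\theta=0$. It follows from Leibniz's rule for $\theta=k$, and from H\"older's inequality on the harmonic coefficients in between.

Next, let $\eta=\min\{\nu,1\}/2$ and
\[
\Theta=\sum_j2^{j\eta}\sup_{u\le1}\|P_jB_u\|_\infty .
\]
By Bernstein's inequality, $\|P_jB_1\|_\infty$ is at most twice the maximum over a net of $O(4^j)$ points. With L\'evy's inequality this gives $\E\sup_{u\le1}\|P_jB_u\|_\infty\lesssim\sqrt{j+1}\,s_j$. So $\Theta$ is finite, $G$ is continuous, and by Fernique's theorem $\Theta$ has all exponential moments. For $r\in[j,j+1]$ and $l\ge1$,
\[
\|G_r\|_\infty\le\Theta,\qquad\|G-G_r\|_\infty\le2^{1-j\eta}\Theta,\qquad\|D^lG_r\|_\infty\le2^{j(l-\eta)}\Theta .
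\]
The derivatives of $F_r$ grow at most exponentially, uniformly in $r$, and the Gaussian defining $F_r$ has standard deviation $O(2^{-j\nu})$. By the chain rule there is a random variable $\Xi$, with all moments finite, such that
\begin{equation}\label{eq:ar}
[a_r]_j\le\Xi,\qquad\|a_r-F'(G)\|_\infty+\max_{1\le l\le k}2^{-jl}\|D^la_r\|_\infty\le2^{-j\eta}\,\Xi .
\end{equation}

For $\epsilon\in(0,1)$, an \emph{$\epsilon$-approximation} consists of an integer $J$ and an $\cF_J$-measurable random spherical polynomial $c$, taking finitely many values, with $\E\|F'(G)-c\|_\infty^4\le\epsilon^4$. By \eqref{eq:ar} one is obtained by approximating $a_J$ for large $J$. By \eqref{eq:ar} again, it satisfies
\begin{equation}\label{eq:approx}
\limsup_{j\to\infty}\ \sup_{r\in[j,j+1]}\E\,[a_r-c]_j^2\le\epsilon^2 .
\end{equation}

\begin{theorem}[The half-derivative threshold]\label{thm:sphere}
Let Assumption~\ref{ass} hold.
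\begin{enumerate}
\item[(a)] If $\alpha>1/2$, then $\KL(\mu*\m_v|\m_v)<\infty$ for all $v>0$. For any $\bar\alpha\in(1/2,1)$ with $\bar\alpha\le\alpha$, this entropy is $O(v^{-1/\bar\alpha})$ as $v\to0$.
\item[(b)] If $\alpha\le1/2$, then for every $v>0$ there is a Borel map $\Psi\colon H\to H$, unaffected by changes of finitely many harmonic coefficients, such that almost surely
\[
\Psi(X+\sqrt v\,W)=F'(G)^2,\qquad\Psi(\sqrt v\,W)=0 .
\]
In particular $\mu*\m_v\perp\m_v$. If moreover $F$ is a Borel function of $(F')^2$, then $X$ is almost surely a function of $X_t$, for every $t>0$.
\end{enumerate}
\end{theorem}

The last hypothesis holds for $F(y)=e^y$. It also holds for $F(y)=y+fy^2$ with $f\ne0$, since then $(F')^2=1+4fF$.

\begin{proof}
(a) Let $M_a$ denote multiplication by $a$, and put $T_j(a)=C^{-1/2}M_aC'^{1/2}P_j$. This operator has rank $O(4^j)$. By \eqref{eq:mult} with $\theta=2\beta$, its norm is $O(2^{-j\alpha}[a]_j)$. Hence, for $r\in[j,j+1]$,
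\begin{equation}\label{eq:T}
\|T_j(a_r)\|_\HS^2\lesssim\Xi^2\,2^{j(2-2\alpha)},\qquad\|T_j(a_r)T_j(a_r)^*\|_\HS\lesssim\Xi^2\,2^{j(1-2\alpha)} .
\end{equation}
Split \eqref{eq:CO} at an integer $J$ as $X=R+N_\infty$, with $R=\E[X\mid\cF_J]$. The covariation of $N$ is
\[
Q=\sum_{j\ge J}\int_j^{j+1}T_j(a_r)T_j(a_r)^*\,dr .
\]
By \eqref{eq:T} and It\^o's isometry,
\[
\E|R|^2=O\bigl(2^{J(2-2\bar\alpha)}\bigr),\qquad\E\|Q\|_\HS^2=O\bigl(2^{J(2-4\bar\alpha)}\bigr).
\]
Theorem~\ref{thm:mart} shows that the entropy is finite for all $v$. For $v\le1$, choose $J$ with $2^{2J\bar\alpha}\asymp1/v$. Both terms of the bound are then $O(4^J)=O(v^{-1/\bar\alpha})$.

\medskip
(b) For a spherical harmonic $\chi$ and $z\in H$, define
\[
V_j(z)=s_j^{-2}\int\chi\,\bigl((P_jz)^2-v\tr(CP_j)\bigr).
\]
We decompose $V_j(X+\sqrt v\,W)=V_j^0+2\sqrt v\,V_j^1+v\,V_j^2$, where
\begin{gather*}
V_j^0=s_j^{-2}\int\chi\,(P_jX)^2,\qquad V_j^1=s_j^{-2}\int\chi\,P_jX\,P_jW,\\
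V_j^2=s_j^{-2}\int\chi\,\bigl((P_jW)^2-\tr(CP_j)\bigr).
\end{gather*}

We start with $V_j^0$. For a deterministic continuous $\psi$, the Gaussian quadratic form $s_j^{-2}\int\psi\,(P_jG)^2$ has mean $\int\psi$. Its variance is at most
\[
2\|\psi\|_\infty^2\,s_j^{-4}\,\|C'P_j\|^2\operatorname{rank}P_j\lesssim4^{-j}\|\psi\|_\infty^2 .
\]
By the Borel--Cantelli lemma, the measures with densities $s_j^{-2}(P_jG)^2$ almost surely converge weakly to the volume. We may therefore test them against the random continuous function $\chi F'(G)^2$. The resulting variables are bounded in $L^2$, so they also converge in $L^1$. By Lemma~\ref{lem:lin} below and the Cauchy--Schwarz inequality, they differ from $V_j^0$ by $o(1)$ in $L^1$. Thus
\begin{equation}\label{eq:QV}
V_j^0\longrightarrow\int\chi\,F'(G)^2\quad\text{in }L^1 .
\end{equation}
In particular $\E\|P_jX\|^2\lesssim s_j^2$.

Given $X$, the pairs $(V_j^1,V_j^2)$ are centred and independent over $j$. Up to the factor $\|\chi\|_\infty^2$,
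\[
\E(V_j^1)^2\lesssim\frac{\|CP_j\|}{s_j^2}\asymp2^{-2j(1-\alpha)},\qquad\E(V_j^2)^2\lesssim\frac{4^j\|CP_j\|^2}{s_j^4}\asymp2^{-2j(1-2\alpha)} .
\]
Both are bounded because $\alpha\le1/2$. Hence $n^{-1}\sum_{j\le n}V_j(z)$ converges in $L^1$ to $\int\chi F'(G)^2$ when $z=X+\sqrt v\,W$, and to $0$ when $z=\sqrt v\,W$.

Choose a deterministic subsequence along which both convergences are almost sure, for all $\chi$. Let $\Psi(z)$ be the function whose harmonic coefficients are the limits along this subsequence, if they exist and are square summable, and let $\Psi(z)=0$ otherwise. Changing finitely many coefficients of $z$ changes finitely many $V_j(z)$, so it does not affect $\Psi$.

The range of $G$ is almost surely a non-degenerate interval, so $F'(G)^2\ne0$. This gives the singularity. The last statement follows from \eqref{eq:OU}.
\end{proof}

It remains to prove the linearization used above.

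\begin{lemma}\label{lem:lin}
Under Assumption~\ref{ass}, $\ \E\|P_jX-F'(G)\,P_jG\|^2=o(s_j^2)$.
\end{lemma}

\begin{proof}
Let $(J,c)$ be an $\epsilon$-approximation, and let $n$ bound the degree of $c$. By \eqref{eq:CO},
\begin{align*}
P_jX-F'(G)P_jG={}&P_j\bigl(F_J(G_J)-c\,G_J\bigr)+P_j\int_J^\infty(a_r-c)\,dG_r\\
&+\bigl(P_j(cG)-c\,P_jG\bigr)+\bigl(c-F'(G)\bigr)P_jG .
\end{align*}
We bound the mean square norm of each term.

The function $F_J(G_J)-c\,G_J$ has a square integrable Sobolev norm of order $k$. So the first term contributes $O(2^{-2jk})=o(s_j^2)$.

By \eqref{eq:mult}, $\|P_jM_aP_i\|\lesssim\min\{1,2^{k(i-j)}\}[a]_i$. By It\^o's isometry, the second term contributes at most a constant times
\[
\sum_{i\ge J}\min\{1,2^{2k(i-j)}\}\,s_i^2\sup_{r\in[i,i+1]}\E\,[a_r-c]_i^2 .
\]
Since $k>\nu>0$, the weights $\min\{1,2^{2k(i-j)}\}s_i^2/s_j^2$ have bounded sum over $i$, and each tends to zero as $j\to\infty$. By \eqref{eq:approx}, the contribution is $\lesssim(\epsilon^2+o(1))s_j^2$.

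Multiplication by $c$ changes degrees by at most $n$. So the third term involves only the components of $G$ whose degree is within $n$ of $2^{j-1}$ or $2^j$. It contributes $O(2^{-j}s_j^2)$, with a constant depending on $c$.

The fourth term contributes $\lesssim\epsilon^2s_j^2$, by the Cauchy--Schwarz inequality. We let $j\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{remark}
For $\alpha>1/2$, Proposition~\ref{prop:euler} applies without discarding any data. For $v\le1$ it gives, at the level of the whole field,
\[
\KL\bigl(\mu*\m_v\,\big|\,\Law(\hat X)\bigr)\le O\Bigl(\frac{v^{-1/\bar\alpha}}M\Bigr)+\frac{\varepsilon^2}2 .
\]
For $\alpha\le1/2$, no bound in terms of $M$ and $\varepsilon$ can hold. Indeed $\Law(Y_u)\perp\m_u$, so for $u>0$ the exact denoiser has a version that vanishes $\m_u$-almost everywhere. With these versions $\varepsilon=0$, but the output of \eqref{eq:scheme} is pure noise plus a constant. It is at total variation distance one from the target for every $M$.
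\end{remark}

\begin{remark}\label{rem:outside}
By \eqref{eq:QV} with $\chi=1$, we have $|P_jX|^2\asymp2^{j(2-2\alpha)}V_j^0$, and $V_j^0$ has a positive limit in probability. Hence $X\notin\CM$ almost surely when $\alpha\le1$. Part (a) therefore covers a range $1/2<\alpha\le1$ that the Cameron--Martin theorem does not reach.

Suppose now that $F$ is a function of $(F')^2$ and $\alpha\le1/2$. The law $\mu$ has no atoms, since an atom of an isotropic law is a constant function. So $\Psi$ has a non-atomic law under $\mu*\m_v$. Under any isotropic Gaussian law, $\Psi$ is constant by Kolmogorov's zero-one law. Thus $\mu*\m_v$ is singular with respect to every isotropic Gaussian law. As this class is stable under convolution with $\m_v$, the same is true of $\mu$ itself.
\end{remark}

\section{Scaling limit for finite-dimensional approximations}\label{sec:limit}

Let $\Pi_L$ be the projection on the degrees $\ell\le L$. For fixed $L$, the observation $\Pi_LX_t$ does forget the data as $t\to\infty$. We now determine when and how this happens for $\alpha<1/2$. The critical case $\alpha=1/2$ is not treated.

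Write $\mmse(V|Z)=\E\|V-\E[V\mid Z]\|^2$. Let $\mathcal W$ be a white noise independent of $G$, so that its harmonic coefficients are independent standard Gaussians.

\begin{theorem}[White noise limit]\label{thm:limit}
Let Assumption~\ref{ass} hold and let $\alpha<1/2$. Fix $\tau\in\mathbb R$ and set
\[
t_L=(1-2\alpha)\log L+\tau,\qquad\varsigma=\sqrt{2(1-2\alpha)}\,e^\tau .
\]
Then, for every square integrable $H$-valued function $V$ of $G$, and in particular for $V=X$,
\[
\lim_{L\to\infty}\mmse\bigl(V\,\big|\,\Pi_LX_{t_L}\bigr)=\mmse\bigl(V\,\big|\,F'(G)^2+\varsigma\,\mathcal W\bigr).
\]
\end{theorem}

\begin{proof}
Constants may now depend on $\tau$. Let $v=e^{t_L}-1\sim e^\tau L^{1-2\alpha}$. Observing $\Pi_LX_{t_L}$ amounts to observing
\[
Z=v^{-1/2}C^{-1/2}\Pi_LX+\zeta,
\]
with $\zeta$ an independent standard Gaussian vector in the range of $\Pi_L$.

The quantity $\mmse(V|\cdot)^{1/2}$ is $1$-Lipschitz in $V\in L^2$, so we may assume $\|V\|\le1$. For such variables, $\mmse$ is also Lipschitz with respect to the total variation distance between joint laws. Take an $\epsilon$-approximation $(J,c)$. After increasing $J$, take also an $\cF_J$-measurable $V_\epsilon$, with finitely many values in the unit ball, such that $\E\|V-V_\epsilon\|^2\le\epsilon^2$.

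\medskip\noindent\textbf{Step 1: freezing the multiplier.}
Put $\tilde T_j(a)=v^{-1/2}\Pi_LT_j(a)$ and $n_j=\min\{2^j,L\}$. This operator has rank $O(n_j^2)$ and norm $O(v^{-1/2}n_j^{2\beta}2^{-2j\beta'}[a]_j)$. The norm bound follows from \eqref{eq:mult} if $2^j\le L$, and from $\|\Pi_LC^{-1/2}\|\lesssim L^{2\beta}$ otherwise. Hence
\[
\|\tilde T_j(a)\tilde T_j(a')^*\|_\HS\lesssim\omega_j[a]_j[a']_j,\qquad\|\tilde T_j(a)\|^2\lesssim\frac{\omega_j}{n_j}[a]_j^2,
\]
where
\[
\omega_j=\min\bigl\{(2^j/L)^{1-2\alpha},\,(L/2^j)^{4\beta'}\bigr\}.
\]
The sum of the $\omega_j$ is bounded uniformly in $L$, and each $\omega_j$ tends to zero as $L\to\infty$. In particular $\sum_j\omega_j/n_j\to0$.

Splitting \eqref{eq:CO} at $J$, write $Z=R+N_\infty+\zeta$. By \eqref{eq:T}, $\E\|R\|^2\to0$. We compare the covariation of $N$ with its frozen version:
\[
Q=\sum_{j\ge J}\int_j^{j+1}\tilde T_j(a_r)\tilde T_j(a_r)^*\,dr,\qquad Q_c=\sum_{j\ge J}\tilde T_j(c)\tilde T_j(c)^* .
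\]
By \eqref{eq:ar} and \eqref{eq:approx}, the operator norms of $Q$ and $Q_c$ tend to zero almost surely, $\|Q_c\|_\HS$ is bounded, and
\[
\limsup_{L\to\infty}\E\|Q-Q_c\|_\HS\lesssim\epsilon .
\]

Stop $N$ when the operator norm of its covariation reaches $1/2$. Call $N'$ the terminal value and $Q'$ the total covariation of the stopped martingale. Since $Q_c$ is $\cF_J$-measurable, the identity \eqref{eq:complete}, applied conditionally on $\cF_J$, shows that
\[
Z_c=N'+(I+Q_c-Q')^{1/2}\zeta
\]
has conditional law $\cN(0,I+Q_c)$.

With probability tending to one, no stopping occurs. On that event, given $\cF_\infty$, the laws of $Z$ and $Z_c$ are $\cN(R+N_\infty,I)$ and $\cN(N_\infty,I+Q_c-Q)$. By Pinsker's inequality, their total variation distance is $O(\|R\|+\|Q-Q_c\|_\HS)$. Therefore
\begin{equation}\label{eq:step1}
\limsup_{L\to\infty}\bigl|\mmse(V|Z)-\mmse(V_\epsilon|Z_c)\bigr|\lesssim\epsilon .
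\end{equation}

\medskip\noindent\textbf{Step 2: the covariances.}
Let $c,c'$ be two deterministic spherical polynomials. We have
\[
v\,Q_c=\Pi_LC^{-1/2}M_c\,C'\Bigl(\sum_{j\ge J}P_j\Bigr)M_c\,C^{-1/2}\Pi_L .
\]
Apply $Q_cQ_{c'}$ to $Y_{\ell,m}$. Each multiplication changes the degree by a bounded amount. So the factors $C^{-1/2}$ and $C'$ act as the scalars $C_\ell^{-1/2}$ and $C'_\ell$, up to relative errors $O(1/\ell)$. The projections act as the identity when $\ell_0\le\ell\le L-\ell_0$, for a fixed $\ell_0$. Since $\sum_mY_{\ell,m}^2=2\ell+1$, such a degree contributes
\[
v^{-2}(2\ell+1)\Bigl(\frac{C'_\ell}{C_\ell}\Bigr)^2\Bigl(\int c^2c'^2+O(1/\ell)\Bigr)
\]
to the trace. The other degrees contribute $O(v^{-2}(1+L^{1-4\alpha}))=o(1)$. As $C'_\ell/C_\ell\sim\ell^{-2\alpha}$, we obtain
\begin{equation}\label{eq:gram}
\frac12\tr(Q_cQ_{c'})\longrightarrow\frac1{\varsigma^2}\int c^2c'^2 .
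\end{equation}

\medskip\noindent\textbf{Step 3: the likelihood ratios.}
For each of the finitely many values of $c$, let $\Lambda_c$ be the density of $\cN(0,I+Q_c)$ with respect to $\cN(0,I)$. Since $\|Q_c\|\to0$ and $\|Q_c\|_\HS$ is bounded, diagonalizing $Q_c$ gives
\[
\log\Lambda_c(\zeta)=\tfrac12\bigl(\langle\zeta,Q_c\zeta\rangle-\tr Q_c\bigr)-\tfrac14\|Q_c\|_\HS^2+o(1)\quad\text{in }L^2 .
\]
Every linear combination of the $Q_c$ has vanishing operator norm. So these quadratic forms are jointly asymptotically normal by Lindeberg's theorem, with covariance \eqref{eq:gram}. Thus $(\Lambda_c(\zeta))_c$ converges in law to
\[
\Bigl(\exp\Bigl(\frac1\varsigma\langle c^2,\mathcal W\rangle-\frac1{2\varsigma^2}\int c^4\Bigr)\Bigr)_c ,
\]
the vector of likelihood ratios of the observations $c^2+\varsigma\mathcal W$. All these variables are nonnegative with mean one, so the convergence holds with uniform integrability.

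Let $w(x,c)$ be the joint law of $(V_\epsilon,c)$. In either model, the minimal error is the expectation, under pure noise, of
\[
\inf_{y\in H}\ \sum_{x,c}w(x,c)\,\Lambda_c\,\|x-y\|^2 .
\]
This is a Lipschitz function of $(\Lambda_c)_c$. Hence
\[
\mmse(V_\epsilon|Z_c)\longrightarrow\mmse(V_\epsilon\,|\,c^2+\varsigma\mathcal W).
\]

\medskip\noindent\textbf{Conclusion.}
Replacing $c^2$ with $F'(G)^2$ in the white noise observation changes its joint law with $V_\epsilon$ by at most $\varsigma^{-1}\E\|c^2-F'(G)^2\|\lesssim\epsilon$ in total variation. Replacing $V_\epsilon$ with $V$ changes the error by $O(\epsilon)$. We combine this with \eqref{eq:step1} and let $\epsilon\to0$.
\end{proof}

\begin{remark}
As $\tau\to+\infty$, the limiting observation becomes independent of $G$ in total variation, and the error tends to the variance of $V$. As $\tau\to-\infty$, every harmonic coefficient of $F'(G)^2$ is recovered, and the error tends to $\mmse(V|F'(G)^2)$. For a lognormal field and $V=X$, this last value is zero. So, when the noise has the same smoothness as $G$, the exact backward dynamics at resolution $L$ chooses its sample, to any fixed $L^2$ accuracy, within a bounded window around the time $\log L$.
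\end{remark}

\end{document}
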